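# Correlation Curves: Optimal Rates of Uniform Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlation curve of Bjerve and Doksum measures local association through the ratio θ = μ′/σ of the regression slope to the residual standard deviation. We determine how accurately the whole curve can be estimated on [0,1]. We assume that θ is Hölder of order γ, that σ is bounded away from zero and Hölder of order β ≤ 1, and that the errors, whose law may vary with the covariate, have q > 2 bounded moments. We find the minimax rate in the uniform norm, logarithmic factors included, for fixed covariates with spacings of order 1/n and for random covariates with a β-Hölder density bounded away from zero. The two rates can differ. Both can be faster than the best possible rates for μ′ and for σ. For fixed covariates and q ≥ 8/3 we also find the minimax rate for the smooth correlation curve, uniformly in the smoothing parameter t ≤ 1/4. Undersmoothed estimates are shown to be asymptotically normal.

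**1. Introduction.** A scatter plot may be tight over one part of the covariate range and diffuse over another, as in the twisted pear of Fisher (1959). No single coefficient describes such data. Bjerve and Doksum (1991, 1993) therefore introduced the correlation curve

$$\rho(x)=\frac{\sigma_1\mu'(x)}{[\{\sigma_1\mu'(x)\}^2+\sigma^2(x)]^{1/2}},\tag{1.1}$$

where $\mu(x)=E(Y|x)$, $\sigma^2(x)=\mathrm{var}(Y|x)$ and $\sigma_1^2=\mathrm{var}(X)$. They also defined a smooth correlation curve $\rho_t$, in which $\mu'(x)$ is replaced by the slope across an interval with covariate mass $t$ on each side of $x$. Theorem 5.1 of their 1991 report shows that, for fixed covariates and fixed $t>0$, a nearest neighbor estimate of $\rho_t^2$ is uniformly consistent. The proof uses four moments and Lipschitz conditions on $\mu$ and $\sigma^2$. No rate is stated.

Estimates of $\rho$ itself, with pointwise limit laws or confidence intervals, were given by Bjerve and Doksum (1993), Doksum, Blyth, Bradlow, Meng and Zhao (1994), Bradley and Taqqu (2005), and Nilsson and del Barrio Castro (2012). These methods substitute separate estimates of $\mu'$ and $\sigma$ into (1.1), so their error bounds inherit the slower of two rates. If all that is used about $\mu'$ is a Hölder condition of order $\beta$, the best uniform rate for it is $(\log n/n)^{\beta/(2\beta+3)}$ (Stone (1982)). We know of no earlier minimax theory for $\rho$ or $\rho_t$.

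The curve depends on $\mu'$ and $\sigma$ only through their ratio, which can be much smoother than either. We estimate the ratio directly and obtain matching upper and lower bounds. For example, suppose that in the models of Section 2 the ratio has smoothness $\gamma>0$, that $\sigma$ has smoothness $\beta\le1$, and that there are four moments. The rate $(\log n/n)^{\gamma/(2\gamma+3)}$, which is optimal when $\sigma$ is a known constant, is then attainable

- with fixed covariates if and only if $\beta\ge\gamma/(2\gamma+3)$;
- with random covariates if and only if $\beta\ge\gamma/(4\gamma+10)$.

The closest results concern other smooth targets with rough nuisance functions. For variance functions, see Wang, Brown, Cai and Levine (2008) and Shen, Gao, Witten and Han (2020); the latter paper found a gap between fixed and random designs. For treatment effects, see Kennedy, Balakrishnan, Robins and Wasserman (2024) and Liu and Neykov (2026). With four moments, the last exponent in Theorem 3.2 has the form found by Shen et al. and Kennedy et al.

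Our construction uses the Taylor and Haar expansions developed for integral functionals of a density by Birgé and Massart (1995), Kerkyacharian and Picard (1996), and Tchetgen, Li, Robins and van der Vaart (2008). Here they are applied inside cells of length about $1/n$, to variables whose variance may be infinite.

**2. Correlation curves and sampling models.**

**2(a). The general setup.** Fix $\gamma\ge0$, $0<\beta\le1$, $q>2$ and $L\ge L_0$, where $L_0\ge2$ is a sufficiently large number depending only on $q$. For $\lambda>0$, let $H(\lambda)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\lambda\rceil-1$ are bounded by $L$, the last being Hölder with exponent $\lambda-\lceil\lambda\rceil+1$ and constant $L$. Let $H(0)$ consist of the measurable functions bounded by $L$.

The response at $x$ is $Y=\mu(x)+\sigma(x)\varepsilon$, where $\mu$ is absolutely continuous and

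$$\mu'=\theta\sigma,\qquad \theta\in H(\gamma),\qquad \sigma\in H(\beta),\qquad \sigma\ge1/L,\qquad |\mu(0)|\le L .$$

The law of $\varepsilon$ may depend on $x$. It has mean zero, variance one and $E|\varepsilon|^q\le L$. Thus $\mu$ is Lipschitz and $E(|Y|^q\mid x)$ is bounded. There are two sampling models.

**I. Random covariates.** The pairs $(X_i,Y_i)$, $1\le i\le n$, are independent and identically distributed. The $X_i$ have an unknown density $f\in H(\beta)$ on $[0,1]$, with $f\ge1/L$.

**II. Fixed covariates.** Independent responses are observed at $0\le x_1<\dots<x_n\le1$. We assume that $1/(Ln)\le x_{i+1}-x_i\le L/n$, and that $x_1$ and $1-x_n$ are at most $L/n$. In this model $\sigma_1$ is the standard deviation of $x_1,\dots,x_n$.

Positive constants $c,C$ may change from line to line. Unless we say otherwise, they depend only on $\gamma,\beta,q,L$, and $n$ exceeds a constant of the same kind. We write $a\asymp b$ for $cb\le a\le Cb$.

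**2(b). The curves.** Put $\psi(v)=v/(1+v^2)^{1/2}$, so that $\rho=\psi(\sigma_1\theta)$. In model II let $0<t\le1/4$, and let $\mathcal X_t$ be the union of the intervals $[x_i,x_{i+1})$ with $\lfloor nt\rfloor<i\le n-\lceil nt\rceil$. For $x$ in the $i$th interval, the design quantiles of orders $i/n-t$ and $i/n+t$ are $y=x_{i-\lfloor nt\rfloor}$ and $z=x_{i+\lceil nt\rceil}$. The smooth correlation curve is

$$\rho_t(x)=\psi(\sigma_1\theta_t(x)),\qquad \theta_t(x)=\frac{\mu(z)-\mu(y)}{(z-y)\,\sigma(x)} .$$

With $k=\lfloor nt\rfloor+\lceil nt\rceil$ we have $y\le x\le z$ and $z-y\asymp k/n\asymp t+1/n$. For $t=0$ put $\theta_0=\theta$, $\rho_0=\rho$ and $\mathcal X_0=[0,1]$. We assume $\gamma>0$ whenever $t=0$.

The minimax risk in model II is

$$R_n^{II}(t)=\inf_{\hat\rho}\ \sup\ E\sup_{x\in\mathcal X_t}|\hat\rho(x)-\rho_t(x)|,$$

where the design is given and the outer supremum is over all admissible $\mu$, $\sigma$ and error laws. Let $R_n^I$ be the corresponding risk for $\rho$ in model I, with the supremum also over $f$.

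**3. Estimation of correlation curves. Optimal rates.**

**3(a). The main results.** Put $p=\min(q/2,2)$ and

$$\kappa=1-\frac1p,\qquad \ell=\frac{\log n}{n},\qquad h_*=\ell^{1/(2\gamma+3)},\qquad s(\lambda)=\ell^{\lambda\kappa/(\lambda+\kappa)},\qquad \bar\gamma=\max(\gamma,\beta).$$

**Theorem 3.1.** In model II, for $0\le t\le1/4$, let

$$r_n(t)=\frac{h_*^{\gamma+1}}{h_*+t}+s(\bar\gamma)+\min\{(t+1/n)^\beta,\ s(\beta)\}.$$

(a) $R_n^{II}(t)\le Cr_n(t)$ for all such $t$.

(b) $R_n^{II}(0)\asymp r_n(0)=\ell^{\gamma/(2\gamma+3)}+s(\bar\gamma)+n^{-\beta}$.

(c) If $q\ge8/3$, then $R_n^{II}(t)\asymp r_n(t)$ uniformly in $t$.

(d) For every $q>2$ and fixed $t>0$, $R_n^{II}(t)\asymp r_n(t)\asymp s(\beta)$. In this part the constants may depend on $t$.

**Theorem 3.2.** In model I, with $\gamma>0$,

$$R_n^I\asymp \ell^{\gamma/(2\gamma+3)}+s(\bar\gamma)+\zeta,\qquad \zeta=\Big(\frac{\log n}{n^2}\Big)^{1/\{1/\bar\gamma+1/\kappa+1/(2\beta)\}} .$$

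**Remark 3.1.** The smoothness and moment conditions behind Theorem 5.1 of Bjerve and Doksum (1991) correspond to $\gamma=0$, $\beta=1$ and $q=4$, with $t$ fixed. Part (d) then gives the rate $(\log n/n)^{1/3}$ for the signed curve.

Our spacing condition is stronger than theirs, but it is needed only for rates. Suppose merely that the design distribution on $[0,1]$ converges to a continuous, strictly increasing distribution function, that $\mu$ and $\sigma>0$ are continuous, and that $q>2$. Divide $[0,1]$ into equal intervals whose number tends to infinity, is at most $\log n$, and grows so slowly that each holds at least $\sqrt n$ covariates. By (3.3) below, the interval means of $Y$ and $Y^2$ differ from their expectations by $O(n^{-\kappa/2})$ in $L^p$. They therefore give uniformly consistent estimates of $\mu$ and $\sigma$. For fixed $t>0$, $z-y$ stays bounded away from zero, so they also give one of $\rho_t$.

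We prove the upper bounds in the rest of this section and the lower bounds in Section 4.

**3(b). Local averages of μ and σ.** A *window* is a dyadic interval $I=[a,a+h)$ in $[0,1]$, the last one being closed. For a polynomial $\varphi$, write

$$\langle\varphi,G\rangle_I=\int_0^1\varphi(u)G(a+hu)\,du .$$

Only finitely many fixed polynomials are needed in this section. "With high probability" means with probability at least $1-C/n$, simultaneously for all windows of the length considered. Let $[T]_\tau$ denote $T$ clipped to $[-\tau,\tau]$. We begin with a standard truncation bound; compare Bubeck, Cesa-Bianchi and Lugosi (2013).

**Lemma 3.1.** Let $T_i$ be independent with $\|T_i\|_{p'}\le CV$, where $1<p'\le2$. Suppose that $\sum|w_i|\le C$ and $\max|w_i|\le C/(nh)$, and put $\tau=V(h/\ell)^{1/p'}$. With probability at least $1-2n^{-3}$,

$$\Big|\sum w_i([T_i]_\tau-ET_i)\Big|\le C\tau\ell/h=CV(\ell/h)^{1-1/p'}.$$

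**Proof.** Clipping changes each mean by at most $CV^{p'}\tau^{1-p'}=C\tau\ell/h$. The centered summands are bounded by $C\tau/(nh)$. Their total variance is at most $CV^{p'}\tau^{2-p'}/(nh)=C\tau^2\ell/(nh^2)$. Apply Bernstein's inequality. ∎

Divide $[0,1]$ into dyadic *blocks* of common length in $(\frac12n^{-1/2},n^{-1/2}]$, and let $h\ge n^{-1/2}$. If the $i$th covariate lies in a block $R\subset I$ that contains $N_R$ covariates, put

$$w_i(\varphi)=\frac1{hN_R}\int_R\varphi\Big(\frac{x-a}h\Big)dx .$$

Summing over the covariates in $I$, define $\hat M_I(\varphi)=\sum w_i(\varphi)[Y_i]_\tau$ with $\tau=(h/\ell)^{1/2}$.

**Lemma 3.2.** With high probability, $|\hat M_I(\varphi)-\langle\varphi,\mu\rangle_I|\le C(\ell/h)^{1/2}$.

**Proof.** All $N_R$ are of order $\sqrt n$. This is certain in model II, and holds with high probability in model I by Chernoff's bound. Condition on such covariates and use Lemma 3.1 with $p'=2$ and $V=1$. Since $\mu$ is Lipschitz, $\sum w_i(\varphi)\mu(x_i)=\langle\varphi,\mu\rangle_I+O(n^{-1/2})$. ∎

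Averages of $\sigma$ are harder, because we need them with an error smaller than that with which $\sigma$ can be estimated. Fix an integer $m$ such that $s(\beta)^{m+1}\le1/n$ for large $n$. Divide $[0,1]$ into dyadic *cells* $Q$ of common length $\Delta$, where $(2m+4)L/n\le\Delta<(4m+8)L/n$. In each model we write $\sigma=\Phi(g)$ and form independent batches of data numbered $0,\dots,m$.

*Model II.* Let $g=\sigma^2$, $\Phi(g)=\sqrt g$ and $\mathcal G=[L^{-2},L^2]$. Choose $m+1$ disjoint pairs of observations in each cell, one for each batch. Let $Z_{Q,l}$ be half the squared difference of the responses in pair $l$. Then $\|Z_{Q,l}\|_p\le C$, and $EZ_{Q,l}=g(x)+O(n^{-\beta})$ for every $x\in Q$.

*Model I.* Let

$$g=(g_0,g_1,g_2)=(f,\ f\mu,\ f(\mu^2+\sigma^2)),\qquad \Phi(g)=(g_0g_2-g_1^2)^{1/2}/g_0 .$$

The values of $g$ lie in the compact convex set

$$\mathcal G=\{g:\ g_0\ge1/L,\ \ g_2\ge(g_1^2+L^{-4})/g_0,\ \ |g|\le C\}.$$

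Take consecutive batches whose sizes are independent Poisson variables with mean $\nu=n/(2m+2)$. If the sample is continued indefinitely, the batches are independent Poisson processes. More than $n$ observations are needed with probability at most $e^{-cn}$, and in that event we set the final estimate to zero.

For $Q=[a_Q,a_Q+\Delta)$ and $\alpha=0,1,2$, batch $l$ defines a random signed measure on $[0,1)$,

$$\xi_{l,\alpha}=(\nu\Delta)^{-1}\sum_{X_i\in Q}Y_i^\alpha\,\delta_{(X_i-a_Q)/\Delta}.$$

Its mean has density $g_\alpha(a_Q+\Delta u)$. For an interval $F\subset[0,1)$,

$$E|\xi_{l,\alpha}|(F)\le C|F|,\qquad E\{|\xi_{l,\alpha}|(F)\}^p\le C|F| .\tag{3.1}$$

Indeed, the number $N$ of points in $F$ is Poisson with mean at most $C|F|$. Given $N$, the two moments are at most $CN$ and $CN^p$, because $2p\le q$. Put $Z_{Q,0}=(\xi_{0,\alpha}[0,1))_{\alpha=0,1,2}$.

In both models the coordinates of $g$ are bounded and $\beta$-Hölder with constant $C$, and $\Phi$ is infinitely differentiable near $\mathcal G$. We first form a pilot estimate. On windows of length of order $s(\beta)^{1/\beta}$, average the coordinates of the $Z_{Q,0}$, clipped as in Lemma 3.1 with $p'=p$ and $V=1$. Project the result on $\mathcal G$, call it $\tilde g$, and put $\tilde\sigma=\Phi(\tilde g)$. At this window length, both $h^\beta$ and $(\ell/h)^\kappa$ are of order $s(\beta)$. Hence, with high probability,

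$$\|\tilde g-g\|_\infty+\|\tilde\sigma-\sigma\|_\infty\le Cs(\beta).\tag{3.2}$$

To remove the bias of the pilot we estimate monomials in $g$. In model II put $b=n^{-\beta}$ and $V=1$. In model I choose an integer $J\ge0$ with $2^J\le n$, and put $b=(2^{-J}/n)^{2\beta}$ and $V=2^{\kappa J}$. We shall use the inequality of von Bahr and Esseen (1965): for independent centered variables and $1\le p\le2$,

$$E\Big|\sum T_i\Big|^p\le2\sum E|T_i|^p.\tag{3.3}$$

**Lemma 3.3.** Let $\Pi$ be a monomial of degree $r\le m$ in the coordinates of $g$. There is a statistic $T$, depending only on the observations of batches $1,\dots,m$ in $Q$, such that

$$\Big|ET-\Delta^{-1}\int_Q\Pi(g(x))\,dx\Big|\le Cb,\qquad \|T\|_p\le CV.$$

**Proof.** If $r=0$ take $T=1$. In model II take $T=Z_{Q,1}\cdots Z_{Q,r}$.

In model I, rescale $Q$ to $[0,1)$ and write $\Pi(g)=g^{(1)}\cdots g^{(r)}$. Let $\xi^{(l)}$ be the measure from batch $l$ whose mean density is $g^{(l)}$. Let $P_j$ map a function or measure to its averages over the dyadic intervals of length $2^{-j}$. Put $D_0=P_0$ and $D_j=P_j-P_{j-1}$. Then

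$$\|D_0g^{(l)}\|_\infty\le C,\qquad \|D_jg^{(l)}\|_\infty\le C(2^{-j}/n)^\beta\quad(j\ge1).\tag{3.4}$$

For an index $\mathbf j=(j_1,\dots,j_r)$, put $T_{\mathbf j}=\int_0^1\prod_lD_{j_l}\xi^{(l)}$. By independence, $ET_{\mathbf j}=\int_0^1\prod_lD_{j_l}g^{(l)}$. By (3.4), these means are absolutely summable, with sum $\int_0^1\Pi(g)$.

Say that $\mathbf j$ has *type* $(j,j')$, where $j\ge j'\ge0$, if its entries, sorted and padded with zeros, are $j,j,j',0,0,\dots$. Each type contains a bounded number of indices. Let $T$ be the sum of the $T_{\mathbf j}$ over all types with $j+2j'\le J$.

*Bias.* The omitted indices are of four kinds.

1. The largest entry is positive and occurs once. The mean is then zero, since $D_jg^{(l)}$ integrates to zero over each dyadic interval of length $2^{1-j}$, on which the other factors are constant.
2. At least four entries are positive. These indices contribute at most $Cn^{-4\beta}\le Cb$.
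3. The type is $(j,0)$ with $j>J$. These contribute at most $Cb$.
4. The type is $(j,j')$ with $j'\ge1$ and $j+2j'>J$. Write $2j+j'=(j+2j')+(j-j')$, and note that the two brackets determine $(j,j')$. The contribution is at most
$$Cn^{-3\beta}\sum2^{-\beta(2j+j')}\le Cn^{-3\beta}2^{-\beta J}\le Cb.$$

*Norm.* Factors of level zero are constant on $[0,1)$, independent of the other factors, and bounded in $L^p$. We may therefore remove them, which also disposes of type $(0,0)$. For $j\ge1$ we have $|D_j\xi|\le P_{j-1}|\xi|$. What remains of a term of type $(j,j')$ is thus bounded in absolute value by

$$\sum_F|F|\,G_FG'_FG''_F .$$

Here $F$ runs over the dyadic intervals of length $2^{1-j}$. The variables $G_F$ and $G'_F$ are the values of $P_{j-1}|\xi|$ for two different batches, and $G''_F$ is the value of $P_{j'-1}|\xi|$ for a third. If $j'=0$, take $G''_F=1$.

Given the $G''_F$, the summands are independent. By (3.1), the conditional mean of the sum is at most $C\sum|F|G''_F$, which is bounded in $L^p$. By (3.3) and (3.1), the conditionally centered sum has $p$th absolute moment at most

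$$C\,2^j\,2^{-jp}\,2^{(p-1)(2j+j')}=C2^{(p-1)(j+j')}.$$

Hence $\|T_{\mathbf j}\|_p\le C2^{\kappa(j+j')}$. Summing over $j\le J-2j'$ and then over $j'$ gives $\|T\|_p\le C\sum_{j'\ge0}2^{\kappa(J-j')}\le CV$. ∎

The pilot $\tilde g$ is constant on each cell. Take the Taylor polynomial of $\Phi$ of degree $m$ about this value, expand it in monomials, and replace each monomial by its statistic from Lemma 3.3. Call the result $T_Q$. We have two estimates of $\langle\varphi,\sigma\rangle_I$, each with an error level $e$:

$$\hat\Sigma_I(\varphi)=\langle\varphi,\tilde\sigma\rangle_I,\qquad e=s(\beta);\tag{3.5}$$

$$\hat\Sigma_I(\varphi)=\sum_{Q\subset I}\frac{[T_Q]_\tau}{h}\int_Q\varphi\Big(\frac{x-a}h\Big)dx,\qquad e=V(\ell/h)^\kappa+b .\tag{3.6}$$

In (3.6), $\tau=V(h/\ell)^{1/p}$.

**Lemma 3.4.** For $h\ge n^{-1/2}$, either estimate satisfies $|\hat\Sigma_I(\varphi)-\langle\varphi,\sigma\rangle_I|\le Ce$ with high probability.

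**Proof.** For (3.5) this follows from (3.2). For (3.6), condition on batch 0 and suppose that (3.2) holds. The Taylor polynomials have bounded coefficients. Since $\mathcal G$ is convex, their remainders at $g(x)$ are at most $Cs(\beta)^{m+1}\le C/n$. Thus the $T_Q$ are independent, $\|T_Q\|_p\le CV$, and $ET_Q$ is within $C(b+1/n)$ of the average of $\sigma$ over $Q$. Replacing $\sigma$ by its cell averages changes $\langle\varphi,\sigma\rangle_I$ by at most $C\Delta/h\le C(\ell/h)^\kappa$. Now apply Lemma 3.1 with $p'=p$. ∎

**3(c). The estimated curve.** We fit a polynomial to $\theta$ in an integrated form of the equation $\mu'=\theta\sigma$. Integration against test functions is familiar in parameter estimation for differential equations; see Brunel, Clairon and d'Alché-Buc (2014).

Let $d=\max(\lceil\gamma\rceil-1,0)$, $U(u)=(1,u,\dots,u^d)^T$, $K(u)=u(1-u)$ and $\Gamma=\int_0^1KUU^T$. On each window define, entry by entry,

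$$\hat A=\hat\Sigma_I(KUU^T),\qquad \hat v=-h^{-1}\hat M_I((KU)'),\qquad \hat\theta(a+hu)=U(u)^T\hat A^{-1}\hat v .$$

Put $\hat\theta=0$ if $\hat A$ is singular.

**Proposition 3.1.** If $h\ge n^{-1/2}$ and $e\to0$, then with high probability

$$\|\hat\theta-\theta\|_\infty\le C\{h^\gamma+(\ell/h^3)^{1/2}+e\}.$$

**Proof.** Put $A=\langle KUU^T,\sigma\rangle_I$ and $v=-h^{-1}\langle(KU)',\mu\rangle_I$. We have $A\ge\Gamma/L$, and $\Gamma$ is positive definite, so Lemma 3.4 gives $\|\hat A^{-1}\|\le C$. Since $K(0)=K(1)=0$, integration by parts gives $v=\langle KU,\theta\sigma\rangle_I$.

By Taylor's theorem, $\theta(a+hu)=U(u)^T\vartheta+O(h^\gamma)$ for a vector $\vartheta$ with $|\vartheta|\le C$; when $\gamma=0$, take $\vartheta=0$. Hence $v=A\vartheta+O(h^\gamma)$, and

$$\hat A^{-1}\hat v-\vartheta=\hat A^{-1}\{(\hat v-v)+(v-A\vartheta)+(A-\hat A)\vartheta\}.\tag{3.7}$$

Lemmas 3.2 and 3.4 bound the first and third terms. ∎

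We can now prove the upper bounds. The function $\psi$ is Lipschitz and bounded by one, so exceptional events add only $O(1/n)$ to the risk. This is negligible compared with $s(\bar\gamma)$.

**Proof of the upper bound in Theorem 3.2.** Let $r$ be the asserted rate. Put $\hat\rho=\psi(\hat\sigma_1\hat\theta)$, where $\hat\sigma_1$ is the sample standard deviation of the $X_i$. By Hoeffding's inequality, $|\hat\sigma_1-\sigma_1|\le C\ell^{1/2}\le Cr$ with high probability.

If $\gamma\le\beta$, use (3.5) with $h\asymp h_*$ in Proposition 3.1.

If $\gamma>\beta$, use (3.6) with $h\asymp r^{1/\gamma}$, and let $J\ge0$ be the least integer for which $b\le r$. Then $2^J\le\max\{1,2r^{-1/(2\beta)}/n\}$. This is at most $n$, because $r^{1/(2\beta)}\ge\zeta^{1/(2\beta)}\ge\ell/n$. Since $r\ge s(\gamma)$ and $r\ge\zeta$,

$$2^J\ell/h\le C\max\{\ell\,r^{-1/\gamma},\ (\ell/n)\,r^{-1/\gamma-1/(2\beta)}\}\le Cr^{1/\kappa}.$$

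Thus $e\le Cr$. Also $h\ge ch_*$, so $(\ell/h^3)^{1/2}\le Ch_*^\gamma\le Cr$. Proposition 3.1 gives the result. ∎

**Proof of Theorem 3.1(a).** As $\sigma_1$ is known, it suffices to estimate $\theta_t$.

Suppose first that $\gamma>\beta$ and $(t+1/n)^\beta\le s(\beta)$. Use (3.6) with $h\asymp\max\{h_*,s(\gamma)^{1/\gamma}\}$. With high probability,

$$\|\hat\theta-\theta\|_\infty\le C\{h_*^\gamma+s(\gamma)+n^{-\beta}\}.$$

Since $\mu'=\theta\sigma$ is $\beta$-Hölder, $|\theta_t-\theta|\le C(t+1/n)^\beta$. Moreover, $h_*^\gamma\le2h_*^{\gamma+1}/(h_*+t)$ if $t\le h_*$, and $h_*^\gamma\le t^\beta$ otherwise. So $\hat\theta$ estimates $\theta_t$ with error at most $Cr_n(t)$.

In all other cases $r_n(t)\ge s(\beta)$. Use (3.5) with $h\asymp h_*$. Then $\hat\theta\tilde\sigma$ estimates $\mu'$ with uniform error at most $C\{h_*^\gamma+s(\beta)\}$. If $t\le h_*$, estimate the interval slope by the average of $\hat\theta\tilde\sigma$ over $[y,z]$, or by its value at $x$ when $t=0$. If $t>h_*$, use the interval slope of

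$$\hat\mu(x)=\hat M_I(1)+h^{-1}\int_I\Big(\int_w^x\hat\theta\tilde\sigma\Big)dw,\qquad x\in I .$$

The function $\mu$ satisfies the same identity with $\langle1,\mu\rangle_I$ and $\mu'$ on the right. Since $(\ell/h_*)^{1/2}=h_*^{\gamma+1}$, it follows that $\|\hat\mu-\mu\|_\infty\le Ch_*\{h_*^\gamma+s(\beta)\}$.

In either case the slope has error at most $C\{h_*^{\gamma+1}/(h_*+t)+s(\beta)\}$. Dividing by $\tilde\sigma(x)$ adds at most $Cs(\beta)$. ∎

**4. Lower bounds.**

**4(a). The general setup.** We use the classical method of testing against a mixture (Tsybakov (2009), Chapter 2). Suppose that each alternative curve is at uniform distance at least $r$ from a null curve, and that some mixture of the alternative laws is within total variation $1/2$ of the null law. The minimax risk is then at least $r/8$. In our constructions $\theta_t$ is bounded, and $\sigma_1\ge c$ is the same under all hypotheses. It therefore suffices to separate the functions $\theta_t$.

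The following lemma changes a variance by reweighting the components of a mixture. Its case $q<4$ uses a rare large component, as is usual in lower bounds for heavy-tailed means (Devroye, Lerasle, Lugosi and Oliveira (2016)).

**Lemma 4.1.** For $0<\eta\le1/4$ there are densities $\pi_u=\pi_0+u\dot\pi$, $|u|\le1$, with mean zero, variance $1+u\eta$, and $q$th absolute moment bounded in terms of $q$ alone. For all real $a$,

$$\int\frac{\pi_u(w-a)^2}{\pi_0(w)}\,dw\le(1+4\eta^{1/\kappa})\exp(2a^2),\qquad \int|\pi_u(w-a)-\pi_u(w)|\,dw\le C|a|.$$

In particular, $\int\dot\pi^2/\pi_0\le4\eta^{1/\kappa}$.

**Proof.** If $q\ge4$, mix $N(0,\frac12)$ and $N(0,\frac32)$ with weights $\frac12-u\eta$ and $\frac12+u\eta$.

If $q<4$, put $\lambda=\eta^{1/\kappa}$. Give weight $\lambda(1+u)$ to $N(0,1-\eta+\eta/\lambda)$ and the rest to $N(0,1-\eta)$. The $q$th moment is bounded because $\lambda(\eta/\lambda)^{q/2}=1$.

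In both cases the variance is $1+u\eta$, and the chi-square divergence between the weights at $u$ and at $0$ is at most $4\eta^{1/\kappa}$. Revealing the component can only increase either divergence. The two bounds now follow from the formulas for shifted normal laws, since each component has variance at least $\frac12$. ∎

Fix infinitely differentiable functions $W$ and $B$ supported in $[0,1]$. Require that $0\le W\le1$, that $W=1$ on $[\frac13,\frac23]$, that $B(1-u)=-B(u)$, and that $\max B=1$. In model I take $f=1$.

Given $h$ with $c/n\le h\le n^{-c}$, choose $M\asymp1/h$ disjoint intervals $I_j$ of length $h$. In model II place them between $x_{\lceil0.3n\rceil}$ and $x_{\lfloor0.4n\rfloor}$, so that they lie in $\mathcal X_t$. Let $W_j$ and $B_j$ be $W$ and $B$ rescaled to $I_j$.

Suppose that alternative $j$ changes the response law only on $I_j$, and let $\Lambda_j$ be its likelihood ratio. Under the null, and given the covariates, the $\Lambda_j$ are independent with mean one. Hence

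$$E_0\Big(M^{-1}\sum_j\Lambda_j-1\Big)^2\le M^{-1}\max_jE_0\Lambda_j^2 .$$

The uniform mixture therefore approaches the null in total variation if

$$E_0\Lambda_j^2\le\exp(Cc_0\log n)\tag{4.1}$$

and the constant $c_0>0$ is small enough. If the chi-square divergence between the response laws is at most $D$ on $I_j$, then $E_0\Lambda_j^2\le\exp(CnhD)$ in both models.

Below, $c_0$ is also small enough for the Hölder conditions. These follow from one observation: a perturbation whose derivatives of each order $i\le\lceil\lambda\rceil$ are $O(c_0h^{\lambda-i})$ has Hölder norm of order $\lambda$ at most $Cc_0$.

**4(b). The constructions.**

**(i) The term $h_*^{\gamma+1}/(h_*+t)$, in both models.** Take normal errors, $\sigma=1$ and $h=h_*$. The null has $\mu=0$, and alternative $j$ has $\mu=c_0h^{\gamma+1}W_j$. Then $nhD\le Cc_0^2\log n$, which gives (4.1). For $t=0$ the separation is at least $ch^\gamma$.

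For $t>0$, start at a covariate $x_i$ with $W_j(x_i)=1$, and follow $x_i,x_{i+k},x_{i+2k},\dots$ until the sequence leaves $I_j$. All indices are at most $0.9n+1$, so each step is the interval $[y,z]$ of a point of $\mathcal X_t$. There are at most $C(1+nh/k)$ steps, each of length at most $Lk/n$, and $\mu$ falls by $c_0h^{\gamma+1}$ in all. Some step therefore has absolute slope at least $ch^{\gamma+1}/(k/n+h)\ge ch^{\gamma+1}/(t+h)$.

**(ii) The term $s(\bar\gamma)$, in both models.** Take $h=s(\bar\gamma)^{1/\bar\gamma}$, $\eta=c_0h^{\bar\gamma}$ and $\mu(x)=x$. Let $Y-x$ have density $\pi_0$ under the null and $\pi_{W_j(x)}$ under alternative $j$. Under that alternative $\sigma=(1+\eta W_j)^{1/2}$, and $\theta_t=1/\sigma$ for every $t$. The separation is at least $c\eta$. Since $h^{1+\bar\gamma/\kappa}=\ell$, Lemma 4.1 gives (4.1).

**(iii) The last term of $r_n(t)$, for $t>0$ and $q\ge8/3$.** Take $h=\min\{k/(2Ln),s(\beta)^{1/\beta}\}$ and $\eta=c_0h^\beta$. Use the null of (ii) with this $\eta$. Under alternative $j$ let

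$$\sigma=1+\eta B_j/3,\qquad \theta=1,\qquad \mu(x)=\int_0^x\sigma .$$

Write $\sigma^2=1+\eta u$, so that $|u|\le1$, and give $Y-\mu(x)$ the density $\pi_{u(x)}$. We have $\mu(x)=x$ outside $I_j$ and $|\mu(x)-x|\le\eta h$ inside. Lemma 4.1 gives

$$D\le C(\eta^{1/\kappa}+\eta^2h^2)\le Cc_0h^{\beta/\kappa},$$

because $\kappa\ge1/4$ implies $2\beta+2\ge\beta/\kappa$. As $h^{1+\beta/\kappa}\le\ell$, (4.1) holds.

At a point where $B_j=1$, the inequality $z-y\ge2h$ gives $\theta_t\le(1+\eta/6)/(1+\eta/3)$. The separation is thus at least $c\eta$, and $\eta\asymp\min\{(t+1/n)^\beta,s(\beta)\}$.

**(iv) The term $s(\beta)$, for fixed $t>0$ and every $q>2$.** Here constants may depend on $t$. Put $i_0=\lceil0.3n\rceil$ and $x'=x_{i_0+\lfloor nt/2\rfloor}$, and place the $I_j$ in $[x_{i_0},x']$. Repeat (ii) with $\beta$ in place of $\bar\gamma$ and with the common mean $\mu(x)=c_0(x-x')_+^{d+2}$.

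The variance changes only where $\mu'=0$, so $\theta=\mu'\in H(\gamma)$ under every hypothesis. For $x\in I_j$ we have $y\le x'$ and $z\ge x'+t/(2L)$. The interval slope is therefore bounded below, and the separation is at least $cs(\beta)$.

**(v) The term $n^{-\beta}$, in model II with $t=0$.** Take normal errors, and let the null have $\mu(x)=x$ and $\sigma=1$. For a single alternative, put

$$\sigma(x)=1+c_0n^{-\beta}W\Big(\frac{x-x_i}{x_{i+1}-x_i}\Big)\quad\text{on }[x_i,x_{i+1}],$$

with $\sigma=1$ outside $[x_1,x_n]$. Let $\theta$ be the constant $(1+c_0n^{-\beta}\int W)^{-1}$, and let $\mu(x_1)=x_1$. Then $\mu(x_i)=x_i$ and $\sigma(x_i)=1$ for all $i$. The data have the same law under both hypotheses, while the separation is at least $cn^{-\beta}$.

**(vi) The term $\zeta$, in model I.** We use random signs, as in Bickel and Ritov (1988) and Birgé and Massart (1995), and choose $\theta$ to cancel their effect on the mean.

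By (ii) we may assume $\zeta>s(\bar\gamma)$. Then $\zeta^{1/\bar\gamma+1/\kappa}>\ell$, so $\zeta^{1/(2\beta)}<1/n$. Take $h=\zeta^{1/\bar\gamma}>\ell$ and $\eta=c_0\zeta^{1/2}$, and use the null of (ii) with this $\eta$. Divide $I_j$ into equal pieces $F$ whose length $\delta$ lies between $\frac12\zeta^{1/(2\beta)}$ and $\zeta^{1/(2\beta)}$. Let $B_F$ be $B$ rescaled to $F$.

Put $G(w)=\int_0^1\{1+wB(v)\}^{1/2}dv$. For independent uniform signs $\omega_F$, define

$$u=W_j\sum_F\omega_FB_F,\qquad \sigma=(1+\eta u)^{1/2},\qquad \theta=\frac1{G(\eta W_j)},\qquad \mu(x)=\int_0^x\theta\sigma .$$

Give $Y-\mu(x)$ the density $\pi_{u(x)}$.

Since $|u'|\le C/\delta$ and $\eta\le Cc_0\delta^\beta$, we have $\sigma\in H(\beta)$. The function $G$ is even, and $1/G(w)=1+w^2G_1(w)$, where $G_1$ is smooth near zero and $G_1(0)=\frac18\int B^2>0$. As $\eta^2=c_0^2h^{\bar\gamma}$, it follows that $\theta\in H(\gamma)$. It also follows that $\theta-1\ge c\zeta$ where $W_j=1$.

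On a piece $F$, replace $W_j$ by its value at the left endpoint. This changes $\theta\sigma$ by at most $C\eta\delta/h$. Because $G$ is even, it also makes the integral of $\theta\sigma$ over $F$ exactly $\delta$. There are $h/\delta$ pieces, and $|\theta\sigma-1|\le C\eta$ everywhere. Hence $|\mu(x)-x|\le C\eta\delta$ on $[0,1]$. By Lemma 4.1, replacing $\mu(x)$ by $x$ changes the law of the sample by at most $Cn\eta\delta\le C\eta\to0$ in total variation.

After this replacement only $I_j$ is affected, and the likelihood ratio of the mixture over signs is

$$\Lambda_j=E_\omega\prod_i\{1+u(X_i)(\dot\pi/\pi_0)(Y_i-X_i)\}.$$

Put $D=\int\dot\pi^2/\pi_0$ and $\lambda_F=\int W_j^2B_F^2\le\delta$, and let $\omega'$ be an independent copy of $\omega$. Then

$$E_0\Lambda_j^2=E\Big(1+D\sum_F\omega_F\omega'_F\lambda_F\Big)^n\le\prod_F\cosh(nD\lambda_F)\le\exp(n^2D^2h\delta/2).$$

Finally,

$$n^2D^2h\delta\le16c_0^{2/\kappa}n^2\zeta^{1/\kappa+1/\bar\gamma+1/(2\beta)}=16c_0^{2/\kappa}\log n,$$

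which gives (4.1).

Constructions (i), (ii) and (v) prove the lower bound in Theorem 3.1(b), and (i), (ii) and (iii) prove it in (c). For (d), use (iv) and note that $r_n(t)\asymp s(\beta)$ at fixed $t$, since $h_*^{\gamma+1}\le\ell^{1/3}\le s(\beta)$. The lower bound in Theorem 3.2 follows from (i), (ii) and (vi). Both theorems are now proved. ∎

**Remark 4.1.** For $q\ge8/3$, the testing bound in (iii) holds with $h=s(\beta)^{1/\beta}$ in either model. There $\sigma=\mu'$, so neither function can be estimated uniformly at a rate faster than $s(\beta)$. Suppose that $q\ge4$, that $\gamma>3\beta$, and that $\beta$ meets the relevant threshold of Section 1. The optimal rate $\ell^{\gamma/(2\gamma+3)}$ for $\rho$ is then faster, by a power of $n$, than the optimal rate for either ingredient.

**Remark 4.2.** When $2<q<8/3$ and $t$ tends to zero through positive values, we claim only the upper bound. Several of the lower bounds use error laws that vary with $x$, so smaller risks may be possible for identically distributed errors. Our estimates use the values of $\gamma,\beta,q$ and $L$.

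**5. Asymptotic normality of the estimated curve.** Fix $x\in[0,1]$, and write $x=a+hu$ in its window. Let $\hat\rho=\psi(\hat\sigma_1\hat\theta)$, where $\hat\sigma_1=\sigma_1$ in model II. Define

$$K_u(v)=K(v)U(v)^T\Gamma^{-1}U(u),\qquad S_n^2=h^{-2}\sum_iw_i(K_u')^2 .$$

The quantity $S_n$ depends only on the covariates.

**Theorem 5.1.** In either model, let $\gamma>0$ and use (3.5) or (3.6). Suppose that $nh^3\to\infty$ and $(nh^3)^{1/2}(h^\gamma+e)\to0$. Then $S_n\asymp(nh^3)^{-1/2}$ with probability tending to one, and

$$\frac{\hat\rho(x)-\rho(x)}{\hat\sigma_1\{1-\hat\rho^2(x)\}^{3/2}S_n}\ \longrightarrow\ N(0,1)\quad\text{in law.}$$

**Proof.** The conditions imply $h\to0$, $e\to0$ and, eventually, $nh\ge n^{2/3}$. With probability tending to one, all block counts are of order $\sqrt n$. Given such covariates, consider $\hat M_I(\varphi)$.

The variable $Y_i-[Y_i]_\tau$ has mean $O(\tau^{1-q})$ and second moment $O(\tau^{2-q})$, where $\tau^2=nh/\log n$. Since $q>2$, clipping changes $\hat M_I(\varphi)$ by $o_P((nh)^{-1/2})$. The block error in Lemma 3.2 is $O(n^{-1/2})$, and $\sigma$ varies by $O(h^\beta)$ on the window. Therefore

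$$\hat M_I(\varphi)-\langle\varphi,\mu\rangle_I=\sigma(x)\sum_iw_i(\varphi)\varepsilon_i+o_P((nh)^{-1/2}).$$

By Lemma 3.4, $\hat A=\sigma(x)\Gamma+o_P(1)$. Substituting in (3.7), we obtain

$$\hat\theta(x)-\theta(x)=-h^{-1}\sum_iw_i(K_u')\varepsilon_i+o_P((nh^3)^{-1/2}).$$

The polynomial $K_u$ has bounded coefficients, $K_u(0)=0$ and $\int_0^1K_u=1$. Hence $\sum|w_i(K'_u)|=\int_0^1|K_u'|+o(1)\ge1-o(1)$. There are at most $Cnh$ weights, each at most $C/(nh)$ in absolute value. Their squares therefore have a sum of order $1/(nh)$, which gives the order of $S_n$.

Lyapunov's theorem, applied conditionally on the covariates, shows that $\{\hat\theta(x)-\theta(x)\}/S_n$ tends in law to $N(0,1)$. Finally, $\hat\sigma_1-\sigma_1=O_P(n^{-1/2})=o_P(S_n)$ and $\psi'=(1-\psi^2)^{3/2}$. The delta method completes the proof. ∎

**Remark 5.1.** Let $q\ge4$, $nh^3\to\infty$ and $nh^{2\gamma+3}\to0$, and use (3.6). The conditions of Theorem 5.1 hold in model II if $\beta\ge\gamma/(2\gamma+3)$. They hold in model I if $\beta>\gamma/(4\gamma+10)$: take the least $J$ with $b\le n^{-\gamma/(2\gamma+3)}$, for which $2^Jh^2\log n\to0$.

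**6. Examples.**

**6(a). A twisted pear with irregular width.** Let $\theta\in H(2)$ increase from zero, let $\sigma\in H(\beta)$ be at least $1/L$, and put

$$Y=\int_0^X\theta(v)\sigma(v)\,dv+\sigma(X)\varepsilon .$$

The association strengthens smoothly, although the slope and the spread may fluctuate sharply. The table gives the rates over the class with $\gamma=2$ and $q=4$.

| | $\beta=1/2$ | $\beta=1/9$ |
|---|---|---|
| $\mu'$, using only its own smoothness | $\ell^{1/8}$ | $\ell^{1/29}$ |
| $\rho_t$ for fixed $t>0$, fixed covariates | $\ell^{1/4}$ | $\ell^{1/11}$ |
| $\rho$, fixed covariates | $\ell^{2/7}$ | $n^{-1/9}$ |
| $\rho$, random covariates | $\ell^{2/7}$ | $\ell^{2/7}$ |

In both columns $\rho_t$ is harder to estimate than $\rho$. Averaging the slope destroys the cancellation between $\mu'$ and $\sigma$.

**6(b). Heavy tails.** Let $\gamma=2$ and $\beta=1/2$. For every $q>2$, the minimax rate for $\rho$ is $\ell^{2/7}+s(2)$ in both models. It is of order $\ell^{2/7}$ if and only if $q\ge3$.
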